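# Seasonal fractional models with superfluous periods. Misspecification bias and the Riemann hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the short-memory part of a seasonal fractional ARIMA model can be left out and replaced by further seasonal fractional differences. The data are Gaussian, stationary and invertible, and the omitted factor has a geometrically decaying cepstrum, as ARMA factors do. When all periods $1,\dots,N$ are fitted, the asymptotic bias of the estimated memory tends to zero as $N\to\infty$, uniformly over frequencies. This holds for log-periodogram regression and for the Fox–Taqqu estimator. For the regression, with any one omitted factor other than white noise, the largest bias is $O(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$ if and only if the Riemann hypothesis is true. A central limit theorem with up to $n^{1-\eta}$ periods, for sample size $n$, then makes that hypothesis equivalent to the validity of a family of confidence intervals for a single AR(1) series. For the Fox–Taqqu estimator, the same bound follows from the generalized Riemann hypothesis, and it implies the ordinary one if it holds uniformly over AR(1) coefficients in $[0,1/4]$. Finally, when the true periods and a bound on the cepstral decay rate are known, $O(\log n)$ specially chosen periods give, unconditionally, a centered normal limit at the rate $\sqrt{\log n/n}$.

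## 1 Introduction

Persistent series with several seasonal cycles are commonly described by one fractional difference for each period, together with a short-memory factor. Let $X_t$ be a zero-mean process satisfying

$$\prod_{s\in S_0}(1-B^s)^{d_s}X_t=\nu_t, \tag{1}$$

where $B$ is the backshift operator and $S_0$ is a fixed, finite, nonempty set of periods. Put $d_s=0$ for $s\notin S_0$. The spectral densities of $X_t$ and $\nu_t$ are related by

$$\log f=\log f_\nu+\sum_s d_sg_s,\qquad g_s(\lambda)=-2\log\Big|2\sin\frac{s\lambda}{2}\Big|=2\sum_{k\ge1}\frac{\cos ks\lambda}{k}. \tag{2}$$

Near a frequency $2\pi a/b$, with $a/b$ in lowest terms, $f$ behaves like $|\lambda-2\pi a/b|^{-2D_b}$, where

$$D_b=\sum_{s:\ b\mid s}d_s .$$

The number $D_b$ is called the *memory* at that frequency. In particular, $D_1$ is the long-run memory.

**Assumption 1:** $X_t$ is a stationary Gaussian process with spectral density (2), and $|D_b|<1/2$ for every $b$.

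**Assumption 2:** The function $u=\log f_\nu$ equals $c_0+2\sum_{m\ge1}c_m\cos m\lambda$, where $c_m=O(\rho^m)$ for some $0<\rho<1$.

Every stationary and invertible ARMA process $\nu_t$ satisfies Assumption 2.

Reisen, Palma, Arteche and Zamprogno (2010) studied model (1) with two periods. They proposed a log-periodogram regression and compared it with the estimator of Fox and Taqqu (1986). Their Tables 4 and 5 show what happens to the latter when an autoregressive factor is omitted. For example, an omitted coefficient of $0.8$ moves the mean estimate of a parameter equal to $0.1$ up to $0.85$. Misspecification of a fixed fractional model has been analyzed by Chen and Deo (2006) and by Martin, Nadarajah and Poskitt (2020).

The established full-band remedy is to fit a growing number of short-memory parameters. Moulines and Soulier (1999) and Hurvich and Brodsky (2001) add cosines to the regression, Hsu and Tsai (2009) do so for seasonal series, and Bhansali, Giraitis and Kokoszka (2006) add autoregressive terms. In these works the added terms are smooth and the number of poles is fixed.

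Model (1) can be enlarged in another direction, which appears not to have been examined. *If the short-memory factor is left out, does its bias disappear when superfluous seasonal periods are fitted in its place?*

The closest earlier results concern approximation. Wintner (1944) proved the completeness of systems of dilates such as $(g_s)$, and Davenport (1937) expanded a sine in dilated sawtooth functions with Möbius coefficients. Noor (2019) used the prime number theorem to show that the functions $\log\{(1+z+\dots+z^{s-1})/s\}$ span a dense subspace of the Hardy space. He also recast the criterion of Báez-Duarte (2003) for the Riemann hypothesis as the same density after division by $1-z$.

Density does not answer the present question, because every added regressor has poles of its own. With the periods $1,\dots,N$, the $L^2$ approximation error is $O(N^{-1/2})$, while the memory at a given frequency is a functional whose norm has order $N^{1/2}$. The outcome therefore depends on cancellation. It is shown here that the bias does disappear, and that for the regression its exact exponent is determined by the zeros of the zeta function. A different choice of periods avoids this dependence and attains the rate of the cosine regressions.

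Section 2 derives an exact formula for the bias. Section 3 states the asymptotic results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 Model properties

Write $(s,t)$ and $[s,t]$ for the greatest common divisor and the least common multiple. Let $\mu$, $\varphi$ and $\tau$ be the Möbius, Euler and divisor functions, and let

$$J(q)=q^2\prod_{p\mid q}(1-p^{-2}),$$

where the product is over primes. Then $q^2/\zeta(2)\le J(q)\le q^2$ and $\sum_{r\mid q}J(r)=q^2$. The notation $\ll$ has the same meaning as $O(\cdot)$.

For even functions put $\langle v,w\rangle=(4\pi)^{-1}\int_{-\pi}^{\pi}vw$, with norm $\|\cdot\|$. For a finite set $S$ of periods, let $V_S$ be the space of functions

$$v=x_0+\sum_{s\in S}x_sg_s .$$

These are the log-spectra of the models with periods $S$ and no short-memory part. The memory of $v$ is $L_b(v)=\sum_{s\in S,\,b\mid s}x_s$.

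Let $P_S$ be the orthogonal projection on $V_S$, and write $P_Su=c_0+\sum_{s\in S}y_sg_s$. Theorem 2 will show that $\mathbf y_S=(y_s)_{s\in S}$ is the asymptotic bias of the regression. When $S=\{1,\dots,N\}$, the subscript $N$ is used, and the bias of the memory is

$$\beta_N(b)=L_b(P_Nu).$$

Finally, define

$$G_S=\Big(\frac{(s,t)^2}{st}\Big)_{s,t\in S},\qquad h_q=\sum_{s\mid q}\mu(q/s)\,s\,g_s,$$

$$A_s=s\sum_{k\ge1}\frac{c_{ks}}k,\qquad a_q=\sum_{s\mid q}\mu(q/s)A_s,\qquad \omega_b(q)=\mathbf 1\{b\mid q\}\,\frac{\varphi(q/b)}{q/b}\,\frac{q^2}{J(q)} .$$

Under Assumption 2, $A_s\ll s\rho^s$, so the sequence $a_q$ is bounded. The passage from $g_s$ to $h_q$ is Romanov's orthogonalization (see Feng, Kanemitsu and Kuzumaki, 2020), which is also familiar from Selberg's sieve. Part (b) below is classical.

**Proposition 1.** *Let Assumption 2 hold.*

*(a) The Gram matrix of $(g_s)_{s\in S}$ is $\zeta(2)G_S$, and $\mathbf y_S=\zeta(2)^{-1}G_S^{-1}(A_s/s)_{s\in S}$.*

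*(b) The functions $1,h_1,h_2,\dots$ form an orthogonal basis of the even square-integrable functions, with $\|h_q\|^2=\zeta(2)J(q)$ and $\langle u,h_q\rangle=a_q$. In particular, all $A_s$ vanish only if $\nu_t$ is white noise.*

*(c) With $\mathbf e_b=(\mathbf 1\{b\mid s\})_{s\le N}$,*

$$\beta_N(b)=\frac1{\zeta(2)}\sum_{q\le N}\frac{\omega_b(q)a_q}{q},\qquad \sigma_N^2(b):=\mathbf e_b'G_N^{-1}\mathbf e_b=\sum_{q\le N}\frac{\omega_b(q)^2J(q)}{q^2}. \tag{3}$$

*For fixed $b$, $\sigma_N^2(b)\asymp N$ as $N\to\infty$.*

*(d) Every $v\in V_N$ satisfies $(\sum_{s=1}^N|x_s|^2)^{1/2}\le(1+\log N)\|v\|$.*

*Proof.* For $m\ge1$, the $m$th Fourier coefficient of $g_s$ is $\mathbf 1\{s\mid m\}s/m$. Hence the $g_s$ are linearly independent, and Parseval's identity gives (a).

Since $(s,t)^2=\sum_{r\mid s,\ r\mid t}J(r)$, Möbius inversion gives $\langle h_q,tg_t\rangle=\zeta(2)J(q)\mathbf 1\{q\mid t\}$. This yields the orthogonality and the norms in (b), and $\langle u,sg_s\rangle=A_s$ yields the coefficients. If an even $w\in L^2$, with Fourier coefficients $w_m$, is orthogonal to every $g_s$, then $\sum_{m\ge1,\,s\mid m}w_m/m=0$ for all $s$. As $\sum\tau(m)|w_m|/m<\infty$, inversion shows that $w$ is constant.

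Next, $L_b(h_q)=\mathbf 1\{b\mid q\}\,b\varphi(q/b)=\omega_b(q)J(q)/q$. Also, $\sigma_N^2(b)/\zeta(2)$ is the squared norm of $L_b$ on $V_N$. Expansion in the basis $h_q$ gives (3). The order of $\sigma^2_N(b)$ follows because $\varphi(l)/l$ is at most one and has a positive mean value.

For (d), write $v=x_0+\sum_{q\le N}z_qh_q/q$. Then $\sum|z_q|^2\le\|v\|^2$ and $x_s=\sum_{k\le N/s}\mu(k)z_{sk}/k$. Minkowski's inequality finishes the proof. $\square$

## 3 Estimators of the seasonal memory

Let $I(\lambda)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{it\lambda}|^2$ and $\lambda_j=2\pi j/n$. For a set $S\supseteq S_0$ of fitted periods, the estimators use all non-seasonal Fourier frequencies, which are indexed by

$$\mathcal J_S=\{1\le j<n/2:\ n\nmid js\ \text{ for all } s\in S\}.$$

Let $\Theta\in[1/2,1]$ be the supremum of the real parts of the zeros of $\zeta$. The Riemann hypothesis (RH) states that $\Theta=1/2$. Its analogue for all Dirichlet $L$-functions is denoted by GRH.

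### 3.1 The OLS estimator

Let $\hat{\mathbf d}=(\hat d_s)_{s\in S}$ be the slopes in the least squares regression of $\log I(\lambda_j)$ on a constant and the $g_s(\lambda_j)$, $j\in\mathcal J_S$. This is the full-band form of the regression of Reisen et al. (2010), with a single intercept. The memory is estimated by $\hat D_b=\sum_{b\mid s}\hat d_s$.

**Theorem 1.** *Let Assumption 2 hold.*

*(a) For all $K,\varepsilon>0$, $\max_b|\beta_N(b)|$ is both $O((\log N)^{-K})$ and $O(N^{\Theta-1+\varepsilon})$.*

*(b) If $\nu_t$ is not white noise, then*

$$\limsup_{N\to\infty}\frac{\log\max_b|\beta_N(b)|}{\log N}=\Theta-1 .$$

*(c) If $\nu_t$ is not white noise, then $\liminf\sqrt N\beta_N(1)<0<\limsup\sqrt N\beta_N(1)$.*

*(d) If $\nu_t$ is an AR(1) process with coefficient $0<\alpha\le1/2$, then (b) holds with $|\beta_N(1)|$ in place of the maximum.*

The exponent in (b) is the same for every omitted factor. The next result allows a growing number of periods and requires no divisibility relation among them.

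**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $\eta>0$, and let $S=S(n)\supseteq S_0$. Suppose that either $\max S\le n^{1/2-\eta}$, or $S=\{1,\dots,N\}$ with $N\le n^{1-\eta}$. Then, for any nonzero deterministic vectors $\mathbf e=\mathbf e(n)\in\mathbb R^S$, as $n\to\infty$,*

$$\frac{\sqrt n\ \mathbf e'(\hat{\mathbf d}-\mathbf d-\mathbf y_S)}{(\mathbf e'G_S^{-1}\mathbf e)^{1/2}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

The usual confidence intervals for $D_b$ ignore the bias. They treat

$$Z_n(b)=\sqrt n\,(\hat D_b-D_b)/\sigma_N(b)$$

as standard normal.

**Corollary 1.** *Let Assumptions 1 and 2 hold, fix $b$, and fit the periods $1,\dots,N$ with $N=\lfloor n^\gamma\rfloor$ and $0<\gamma<1$.*

*(a) $\hat D_b$ is consistent. If $\gamma>1/(3-2\Theta)$, then $Z_n(b)\xrightarrow{d}\mathcal N(0,1)$.*

*(b) If $\gamma\le1/2$ and $\nu_t$ is not white noise, then $Z_n(1)$ does not converge to $\mathcal N(0,1)$.*

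*(c) Let $\nu_t$ be AR(1) with a given coefficient $0<\alpha\le1/2$. If $\gamma<1/(3-2\Theta)$, then $Z_n(1)$ is not bounded in probability. Consequently, RH holds if and only if $Z_n(1)\xrightarrow{d}\mathcal N(0,1)$ for every $\gamma\in(1/2,1)$.*

*Proof.* By Theorem 2, $Z_n(b)$ is an asymptotically standard normal variable plus the constant $\sqrt n\,\beta_N(b)/\sigma_N(b)$. The modulus of this constant has order $N^{(1-\gamma)/(2\gamma)}|\beta_N(b)|$, and $N$ runs through all positive integers. Each statement now follows from Theorem 1. $\square$

### 3.2 The Fox–Taqqu estimator

The Fox–Taqqu (FT) estimator with periods $1,\dots,N$ and no short-memory part is the minimizer $\hat v$, over all of $V_N$, of

$$\mathcal K_n(v)=\frac1n\sum_{j\in\mathcal J_N}\big\{v(\lambda_j)+I(\lambda_j)e^{-v(\lambda_j)}\big\}.$$

Its limit solves a nonlinear equation, whose analysis involves

$$\mathcal E(x)=\sup_{x'\le x}\ \sup_\lambda\Big|\sum_{m\le x'}\mu(m)e^{im\lambda}\Big| .$$

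Davenport (1937) proved that $\mathcal E(x)\ll x(\log x)^{-K}$ for every $K$. Baker and Harman (1991) proved that GRH implies $\mathcal E(x)\ll x^{3/4+\varepsilon}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For each sufficiently large fixed $N$, $\hat v$ converges in probability as $n\to\infty$ to a nonrandom $v_N^*\in V_N$. Put $\beta_N^*(b)=L_b(v_N^*)-D_b$.*

*(a) For every $K$, $\max_b|\beta^*_N(b)|\ll(\log N)^{-K}$.*

*(b) If $\mathcal E(x)\ll x^\vartheta$ with $\vartheta<1$, then $\max_b|\beta_N^*(b)-\beta_N(b)|\ll N^{2\vartheta-2}\log^{16}N$. In particular, GRH implies $\max_b|\beta^*_N(b)|\ll N^{-1/2+\varepsilon}$ for every $\varepsilon>0$.*

*(c) If $\nu_t$ is AR(1) with coefficient $\alpha$, then*

$$\limsup_{N\to\infty}\frac{\log\sup_{0\le\alpha\le1/4}|\beta^*_N(1)|}{\log N}\ \ge\ \Theta-1 .$$

*Hence RH holds if this supremum is $O(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

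A recent preprint (OpenAI, 2026) asserts that no Dirichlet $L$-function vanishes in $\operatorname{Re}z>7/8$. Under that hypothesis, Baker and Harman (1991) give $\mathcal E(x)\ll x^{15/16+\varepsilon}$. Both biases are then $O(N^{-1/8+\varepsilon})$, and the normal limit in Corollary 1(a) holds for $4/5<\gamma<1$. None of the theorems here relies on that preprint.

### 3.3 A choice of periods with negligible bias

The limitation in Corollary 1(b) comes from taking the periods in their natural order. An alternative is to fit the multiples $st$ of each true period $s$, with $t$ in a suitable set of multipliers, and to add up their coefficients.

**Theorem 4.** *Given $S_0$ and $\rho$, there are deterministic sets $\mathcal M_n$ of positive integers, containing $1$ and with $|\mathcal M_n|\asymp\log n$, that have the following property. The products $st$, with $s\in S_0$ and $t\in\mathcal M_n$, are distinct. Fit these periods by OLS and put $\tilde d_s=\sum_{t\in\mathcal M_n}\hat d_{st}$. Under Assumptions 1 and 2,*

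$$\sqrt{n/\varsigma_n}\ (\tilde d_s-d_s)_{s\in S_0}\ \xrightarrow{d}\ \mathcal N(0,G_{S_0}^{-1}),\qquad \varsigma_n=\mathbf 1'G_{\mathcal M_n}^{-1}\mathbf 1\asymp\log n .$$

No unproved hypothesis is needed here. The rate $\sqrt{\log n/n}$ is that of the cosine regression for this degree of smoothness. Iouditsky, Moulines and Soulier (2001) showed it to be minimax in the non-seasonal model. The constants in the construction are very large, so Theorem 4 describes what seasonal differences can achieve asymptotically and is not a practical rule.

## 4 Examples

Let $\nu_t$ be AR(1) with coefficient $\alpha$. Then $c_m=\alpha^m/m$, and $A_s=\sum_k\alpha^{ks}/k^2$ is a dilogarithm. For $\alpha=0.3$, formula (3) gives the following long-run biases.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $\beta_N(1)$ | 0.198 | 0.151 | 0.105 | 0.097 | 0.064 | 0.075 | 0.050 | 0.056 | 0.027 |

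For $S=\{1,4\}$, Proposition 1(a) gives $\mathbf y_S=(0.211,-0.052)$. If the coefficient $0.3$ acts at lag four instead, it gives $(0,\,0.198)$. The FT biases simulated by Reisen et al. (2010, Table 4) follow the same pattern, being $(0.227,-0.060)$ and $(-0.001,\,0.219)$.

The individual coefficients remain biased as $N\to\infty$. Since $P_Nu\to u$ in $L^2$, one has $\sum_{s\mid m}sy_s\to\alpha^m$ for each $m$. Therefore

$$y_s\to w_s=\frac1s\sum_{m\mid s}\mu(s/m)\alpha^m .$$

These limits are the exponents in the classical cyclotomic identity $1-\alpha z=\prod_s(1-z^s)^{w_s}$. The regression thus imitates the autoregressive factor by many spurious seasonal differences, whose poles cancel at each frequency in the limit.

## 5 Conclusions

Under Assumptions 1 and 2, superfluous seasonal periods can replace the short-memory part of a seasonal fractional model for the purpose of estimating the memory. With the periods $1,\dots,N$ and a non-white omitted factor, the regression bias has the exact exponent $\Theta-1$. With specially chosen periods, the rate $\sqrt{\log n/n}$ is attained. The equivalences with RH rest on its classical connection with Möbius sums and do not suggest a way to prove it. For the FT estimator, only the iterated limit, first in $n$ and then in $N$, has been treated, and a gap remains between GRH and RH.

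## APPENDIX A

Besides the bounds on $\mathcal E$ and the prime number theorem, the following facts are used.

- **(F1)** For every $\sigma>\Theta$, $\sum_{m\le x}\mu(m)\ll x^\sigma$ (Littlewood's argument; see Titchmarsh, 1986, Ch. 14).
- **(F2)** The function $\zeta$ has $\gg T\log T$ distinct zeros $1/2+it$ with $0<t\le T$, for large $T$ (Selberg; see Titchmarsh, 1986, Ch. 10).
- **(F3)** If $w$ is locally bounded, measurable and eventually nonnegative, a finite abscissa of convergence of $\int_1^\infty w(x)x^{-z}dx$ is a singularity of this integral (Landau; see Montgomery and Vaughan, 2007, Lemma 15.1).
- **(F4)** The number of primes in $[x,x+x^{3/5}]$ is asymptotic to $x^{3/5}/\log x$ (Huxley, 1972).
- **(F5)** If two centered, jointly Gaussian vectors have largest canonical correlation $r$, then even square-integrable functions of them have correlation at most $r^2$ in modulus. This follows from Mehler's formula; compare Arcones (1994, Lemma 1).

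The indicator $\mathbf 1\{r\mid q\}$ is an average of exponentials in $q$. The definition of $a_q$ therefore gives, for all $r$ and $\lambda$,

$$\Big|\sum_{q\le x,\ r\mid q}a_qe^{iq\lambda}\Big|\le\mathcal E(x)\sum_s|A_s|. \tag{4}$$

**Proof of Theorem 1:** Put

$$C_k(x)=\sum_{q\le x,\ k\mid q}a_q,\qquad T_b(x)=\sum_{q\le x}\omega_b(q)a_q .$$

The corresponding Dirichlet series are $\mathcal C_k(z)=\sum_{k\mid q}a_qq^{-z}$ and $\mathcal T_b(z)=\sum_q\omega_b(q)a_qq^{-z}$. They converge absolutely for $\operatorname{Re}z>1$.

The identities $\varphi(q)/q=\sum_{l\mid q}\mu(l)/l$ and $q^2/J(q)=\sum_{r\mid q}\mu^2(r)/J(r)$ give

$$\omega_b(q)=\sum_{l,r}\frac{\mu(l)\mu^2(r)}{l\,J(r)}\,\mathbf 1\{[bl,r]\mid q\}. \tag{5}$$

Conversely, $\sum_l\omega_{kl}(q)/l=\mathbf 1\{k\mid q\}q^2/J(q)$, and hence

$$\mathbf 1\{k\mid q\}=\sum_{l,r}\frac{\mu(r)}{l\,r^2}\,\omega_{[k,r]l}(q). \tag{6}$$

Only $l\le x$ contribute when $q\le x$. So each of $\max_b|T_b(x)|$ and $\max_k|C_k(x)|$ is at most $O(\log 2x)$ times the other.

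*Part (a).* For $\operatorname{Re}z>1$,

$$\sum_{m:\ k\mid m}\frac{\mu(m)}{m^z}=\frac{\mu(k)}{\zeta(z)}\prod_{p\mid k}\frac1{p^z-1}. \tag{7}$$

Expand the product in geometric series, compare coefficients and apply (F1). For $\sigma>\Theta$ this gives

$$\sum_{m\le x,\ k\mid m}\mu(m)\ll x^\sigma\prod_{p\mid k}(p^\sigma-1)^{-1}\ll x^\sigma .$$

The bound is uniform in $k$, since only $p=2,3$ can give factors larger than one. With $k_s=k/(k,s)$, it follows that

$$C_k(x)=\sum_sA_s\sum_{m\le x/s,\ k_s\mid m}\mu(m)\ll x^\sigma .$$

Together with (4), this shows that $T_b(x)$ is both $O(x^{\Theta+\varepsilon})$ and $O(x(\log x)^{-K})$, uniformly in $b$. By partial summation, $\sum_q\omega_b(q)a_q/q$ converges and its tails satisfy the bounds in (a). If $\Theta=1$, the second of those bounds follows from the first.

It remains to show that the sum of this series is zero. For real $z>1$, formula (7) and the bound $\varphi(k_s)\gg(k/s)^{1/2}$ give

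$$\zeta(z)|\mathcal C_k(z)|\le\sum_s\frac{|A_s|}{s\,\varphi(k_s)}\ll k^{-1/2}.$$

By (5), $\mathcal T_b(z)\ll1/\zeta(z)\to0$ as $z\downarrow1$. Abel's theorem for Dirichlet series completes the proof of (a).

*Part (b).* Suppose that $\max_b|\beta_N(b)|\ll N^{\sigma-1}$ for some $0<\sigma<\Theta$. Partial summation gives $T_b(x)\ll x^\sigma$ uniformly in $b$. By (6), every $\mathcal C_k$ is then analytic in $\operatorname{Re}z>\sigma$.

Put $J_z(r)=\sum_{l\mid r}\mu(r/l)l^z$, so that $(q,k)^z=\sum_{r\mid q,\ r\mid k}J_z(r)$. Since $A_m=\sum_{q\mid m}a_q$,

$$\sum_{m:\ k\mid m}\frac{A_m}{m^z}=\zeta(z)\sum_q\frac{a_q}{[q,k]^z}=\frac{\zeta(z)}{k^z}\sum_{r\mid k}J_z(r)\,\mathcal C_r(z).$$

The left side is entire, and its equality with the right side extends to $\operatorname{Re}z>\sigma$. This half-plane contains a zero $z_0$ of $\zeta$. Hence $\sum_{k\mid m}A_mm^{-z_0}=0$ for every $k$. Möbius inversion, which is valid by the geometric decay, gives $A_m=0$ for all $m$. Thus $\nu_t$ is white noise. Together with (a), this proves (b).

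*Part (c).* Here $\omega_1(q)=\prod_{p\mid q}p/(p+1)$. Put $\upsilon_p=p-p^{1-z}$. Expanding the inner sum as an Euler product gives

$$\mathcal T_1(z)=\sum_s\frac{A_s}{s^z}\sum_k\frac{\mu(k)\omega_1(sk)}{k^z}=\frac{H(z)F(z)}{\zeta(z)},$$

where

$$H(z)=\prod_p\Big(1+\frac1{(p+1)(p^z-1)}\Big),\qquad F(z)=\sum_s\frac{A_s}{s^z}\prod_{p\mid s}\frac{\upsilon_p}{1+\upsilon_p}.$$

In $\operatorname{Re}z>0$, the function $H$ is analytic and has no zeros. There $\operatorname{Re}\upsilon_p>0$, so $|\upsilon_p/(1+\upsilon_p)|<1$, and $F$ is analytic and bounded.

For $\operatorname{Re}z\ge1$, these ratios have modulus at least $1/2$. On a line $\operatorname{Re}z=\sigma_0$ far to the right, the first nonzero term of $F$ therefore dominates, and $|F|$ is bounded away from zero. By Jensen's formula, $F$ has $O(1)$ zeros in each disc of radius $\sigma_0-1/3$ centered on that line. Hence it has $O(T)$ zeros on the critical line up to height $T$. By (F2), $\mathcal T_1$ has a pole at some point $1/2+it_0$ with $t_0>0$.

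The same pole occurs in

$$\Xi(z)=\int_1^\infty\beta_{\lfloor x\rfloor}(1)\,x^{-z}dx=\frac{\mathcal T_1(z)}{\zeta(2)(z-1)}, \tag{8}$$

whose continuation is regular on the positive real axis.

If (c) fails, then for one choice of sign and every $\varepsilon>0$, the function $\varepsilon x^{-1/2}\pm\beta_{\lfloor x\rfloor}(1)$ is eventually nonnegative. Its transform is $\varepsilon/(z-1/2)\pm\Xi(z)$, and by (F3) the integral converges for $\operatorname{Re}z>1/2$. Comparing its values at $\sigma+it_0$ and at $\sigma$ gives

$$\limsup_{\sigma\downarrow1/2}\ (\sigma-1/2)\,|\Xi(\sigma+it_0)|\le\varepsilon .$$

As $\varepsilon$ is arbitrary, this contradicts the existence of the pole.

*Part (d).* Here $0<A_s\le\alpha^{s-1}A_1$, so $|F(z)|\ge(1-2^{-1/2})A_1$ for $\operatorname{Re}z\ge1/2$. Every zero of $\zeta$ in this half-plane is therefore a pole of $\Xi$. By (8), a bound $\beta_N(1)\ll N^{\sigma-1}$ forces $\sigma\ge\Theta$. $\square$

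The last argument also applies to the sequence $A=(1,0,0,\dots)$, for which $F=1$. Thus

$$\sum_{q\le N}\frac{\mu(q)\omega_1(q)}q\quad\text{is not }O(N^{\sigma-1})\text{ for any }\sigma<\Theta. \tag{9}$$

Theorem 2 requires two lemmas. The first shows that the Fourier grid resolves the regressors, although their poles may outnumber the observations. Put $\langle v,w\rangle_n=n^{-1}\sum_{j\in\mathcal J_S}v(\lambda_j)w(\lambda_j)$.

**Lemma 1.** *Let $S\subseteq\{1,\dots,N\}$, $N\le n$, $R=u-P_Su$ and $\varepsilon>0$. For $v,w\in V_S$,*

$$\langle v,w\rangle_n-\langle v,w\rangle\ll n^{\varepsilon-1}N\|v\|\,\|w\|,\qquad \langle v,R\rangle_n\ll n^{\varepsilon-1}N\|v\|.$$

*If $S=\{1,\dots,N\}$, the second bound holds with $N^{1/2}$ in place of $N$.*

*Proof.* For $j\in\mathcal J_S$ and $s\in S$, one has $|\sin(s\lambda_j/2)|\ge2/n$. Proposition 1(d) then gives

$$|v(\lambda_j)|\ll N^{1/2}(\log n)^2\|v\|. \tag{10}$$

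Let a bar denote truncation of a Fourier series to $|m|\le n^5$. Abel summation gives $(g_s-\bar g_s)(\lambda_j)\ll n^{-3}$, and Parseval's identity gives $\|g_s-\bar g_s\|\ll n^{-2}$. By Proposition 1(d) and (10), replacing $v,w,R$ by $\bar v,\bar w,\bar R$ changes the inner products by $O(1/n)$ when $\|v\|=\|w\|=1$.

For a real even trigonometric polynomial $W$ of degree at most $n^5$, with coefficients $W_m$, define

$$[W]=\max_{t\in\mathbb Z}\ (1+|t|)\Big(\sum_{tN\le m<(t+1)N}|W_m|^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality on each block gives

$$|(WW')_l|\ll[W][W']\sum_{|t|\le n^5+1}\frac1{(1+|t|)(1+|l/N-t|)}\ll[W][W']\,\frac{\log n}{1+|l|/N}.$$

Consequently, for every $q\ge1$,

$$\sum_{a=1}^q(WW')(2\pi a/q)=q\sum_l(WW')_{lq}=q\,(WW')_0+O\big(N\log^2n\,[W][W']\big). \tag{11}$$

The case $q=n$ deals with the complete Fourier grid. The omitted frequencies lie on the grids $2\pi a/q$ with $q\mid n$ and $q\le2N$. By Cauchy–Schwarz and (11), applied to $W^2$ and $W'^2$, each of these grids contributes $O(N\log^2n\,[W][W'])$ to the sum of $|WW'|$. There are at most $\tau(n)$ of them. Hence

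$$\langle W,W'\rangle_n-\langle W,W'\rangle\ll n^{\varepsilon-1}N\,[W][W']. \tag{12}$$

For $v\in V_S$ and $m\ge1$, one has $|v_m|^2\le\tau(m)m^{-2}\sum_{s\mid m}s^2x_s^2$. A block contains at most $2N/s$ multiples of $s$. A block with $|t|\ge2$ therefore has sum of squares $O(n^\varepsilon t^{-2}\sum_{s\ge1}x_s^2)$, and the other blocks are bounded by Parseval's identity. Proposition 1(d) now gives $[\bar v]\ll n^\varepsilon\|v\|$.

Also $[\bar u]\ll1$, so $[\bar R]\ll n^\varepsilon$. Since $\langle v,R\rangle=0$, the first two bounds follow from (12).

If $S=\{1,\dots,N\}$, then

$$R=\sum_{q>N}\frac{a_q}{\zeta(2)J(q)}\,h_q . \tag{13}$$

Thus $R$ has mean zero and, for $m\ge1$,

$$|R_m|\ll\frac1m\sum_{s\mid m}s^2\sum_{q>N,\ s\mid q}q^{-2}\ll\frac1m\sum_{s\mid m}\min(1,s/N)\le\frac{\tau(m)}{\max(m,N)}.$$

Hence $[\bar R]\ll n^\varepsilon N^{-1/2}$, which gives the last assertion. $\square$

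The second lemma is of the type proved for one pole by Moulines and Soulier (1999). Put $U_j=\log\{I(\lambda_j)/f(\lambda_j)\}+\gamma_0$, where $\gamma_0$ is Euler's constant.

**Lemma 2.** *Let $w_j$, $j\in\mathcal J_{S_0}$, be deterministic weights with $\sum w_j^2=1$ and $\max|w_j|\log^2n\to0$. Then $\sum w_jU_j\xrightarrow{d}\mathcal N(0,\zeta(2))$.*

*Proof.* Write $X_t=\int_{-\pi}^{\pi}e^{-itx}\sqrt{f(x)}\,d\mathbb W(x)$, where $\mathbb W$ is a Hermitian Gaussian white noise. Put

$$\chi_j(x)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^ne^{it(\lambda_j-x)},\qquad \xi_j=\int\sqrt{f/f(\lambda_j)}\,\chi_j\,d\mathbb W,\qquad \xi_j^0=\int\chi_j\,d\mathbb W .$$

Then $|\xi_j|^2=I(\lambda_j)/f(\lambda_j)$, and the $\xi_j^0$ are independent standard complex normal variables.

Let $r_j$ be the distance on the circle from $\lambda_j$ to the nearest point $2\pi a/s$ with $s\in S_0$, and let $D$ be the memory at that point. Then $nr_j\gg1$ and $\sum_j(nr_j)^{-1}\ll\log n$. Also, $|\chi_j(x)|^2\ll\min\{n,\ n^{-1}|x-\lambda_j|^{-2}\}$.

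On $|x-\lambda_j|\le r_j/2$, the ratio $f(x)/f(\lambda_j)$ is bounded above and below, and it equals $1+O(|x-\lambda_j|/r_j)$. Moreover, $f(\lambda_j)\asymp r_j^{-2D}$ and $\int_{|x-\lambda_j|\le t}f\ll t^{1-2D}$ for $t\ge r_j/2$. Since $D>-1/2$, summation over dyadic $t$ gives

$$\int_{|x-\lambda_j|>r_j/2}\{1+f/f(\lambda_j)\}\,|\chi_j|^2\ll\frac1{nr_j}.$$

These estimates imply

$$\epsilon_j^2:=\mathbb E|\xi_j-\xi_j^0|^2\ll\frac1{nr_j},\qquad \mathbb E|\xi_j|^2=1+O\Big(\frac{\log n}{nr_j}\Big),\qquad \mathbb E|\xi_j|^2\asymp1. \tag{14}$$

Put $\kappa_j=|\mathbb E\xi_j^2|/\mathbb E|\xi_j|^2$, so that $\kappa_j\ll\epsilon_j$. In polar coordinates, $|\xi_j|^2/\mathbb E|\xi_j|^2$ is a standard exponential variable multiplied by $1+\kappa_j\cos\psi$, where $\psi$ is an independent uniform angle. Hence the $U_j$ have bounded fourth moments, and

$$\mathbb EU_j=\log\mathbb E|\xi_j|^2+\log\frac{1+(1-\kappa_j^2)^{1/2}}2 .$$

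Let $\Delta_j=\log|\xi_j|^2-\log|\xi^0_j|^2$. Then $\mathbb E\Delta_j=\mathbb EU_j$, so $\sum|\mathbb E\Delta_j|\ll\log^2n$. The fourth-moment bound also shows that $\mathbb E\Delta_j^2\to0$ uniformly as $\epsilon_j\to0$. Only $O(1)$ of the $\epsilon_j$ exceed any fixed positive number, and therefore $\sum w_j^2\mathbb E\Delta_j^2\to0$.

Now regard $\xi=(\xi_j)$ and $\xi^0=(\xi^0_j)$ as real vectors. By Bessel's inequality, the cross-covariance matrix of $\xi-\xi^0$ and $\xi^0$ has squared Frobenius norm at most $\sum\epsilon_j^2\ll\log n$. The covariance matrix of $\xi-\xi^0$ has Frobenius norm at most its trace, which is $\sum\epsilon_j^2$. So the squared covariances between the coordinates of $\xi_j$ and those of $\xi_k$ or $\xi^0_k$, summed over $j\ne k$, are $O(\log^2n)$.

Except for $O(1)$ indices, the $2\times2$ covariance matrix of $\xi_j$ has eigenvalues at least $1/4$. The exceptional indices contribute $o_p(1)$ to $\sum w_j\Delta_j$. For the others, (F5) gives $\sum_{j\ne k}|\operatorname{Cov}(\Delta_j,\Delta_k)|\ll\log^2n$. Hence $\sum w_j\Delta_j=o_p(1)$.

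Finally, the variables $\log|\xi_j^0|^2+\gamma_0$ are independent and identically distributed, with mean zero and variance $\zeta(2)$. Lindeberg's theorem completes the proof. $\square$

**Proof of Theorem 2:** Put $N=\max S$. By Lemma 1, $\langle v,v\rangle_n\sim\|v\|^2$ uniformly on $V_S$. For large $n$ there is therefore a unique $k\in V_S$ with $\langle k,v\rangle_n=\sum_se_sx_s$ for all $v\in V_S$. Comparing the norms of this functional in the two inner products gives

$$\|k\|^2\sim\langle k,k\rangle_n\sim\mathbf e'G_S^{-1}\mathbf e/\zeta(2).$$

Now $\log I(\lambda_j)=v_0(\lambda_j)+R(\lambda_j)+U_j$, where $v_0=\sum d_sg_s+P_Su-\gamma_0$ belongs to $V_S$. The normal equations yield

$$\mathbf e'(\hat{\mathbf d}-\mathbf d-\mathbf y_S)=\langle k,R\rangle_n+\frac1n\sum_{j\in\mathcal J_S}k(\lambda_j)U_j .$$

In both cases of the theorem, the first term is $o(n^{-1/2}\|k\|)$ by Lemma 1. For the second, put $w_j=k(\lambda_j)/(n\langle k,k\rangle_n)^{1/2}$ on $\mathcal J_S$ and $w_j=0$ elsewhere. By (10), $w_j\ll(N/n)^{1/2}\log^2n$, so Lemma 2 applies. $\square$

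For Theorem 3, let $\|\cdot\|_p$ be the norm of $L^p(d\lambda/2\pi)$, where $p$ now denotes a real exponent. Put $\ell=\log N$ and

$$\|W\|_*=\sup_{p\ge2}\frac{\|W\|_p}p,\qquad \eta_N=\sum_{Q=N,2N,4N,\dots}\frac{\mathcal E(2Q)\log^2Q}{Q}.$$

By Davenport's bound, $\eta_N\ll\ell^{-K}$ for every $K$. Functions may now be complex-valued, with $P_N$ and $L_b$ extended linearly. Let $k_b\in V_N$ be the real function satisfying $\langle k_b,v\rangle=L_b(v)$ on $V_N$.

**Lemma 3.** *Let $R=u-P_Nu$. Then $\|R\|\ll N^{-1/2}$ and $\|R\|_*\ll\eta_N$, with constants depending only on a bound for $\sum|A_s|$. Uniformly in $b$, $\|k_b\|\ll N^{1/2}$ and $\|k_b\|_1\ll\ell^4$.*

*Proof.* The two $L^2$ bounds follow from (13) and (3).

By the Hausdorff–Young inequality, the part $k>K$ of the series for $g_s$ in (2) has $L^p$ norm at most $2pK^{-1/p}$, for $p\ge2$. Split each series at $K=\lceil M^p\rceil$. Since each $|x_s|$ is at most the supremum below, this gives

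$$\Big\|\sum_{s\le M}x_sg_s\Big\|_*\ll\log(2M)\,\sup_\lambda\Big|\sum_{s\le M}x_se^{is\lambda}\Big| . \tag{15}$$

Apply (15) to the part $Q<q\le2Q$ of (13), using $h_q/q=\sum_{k\mid q}\mu(k)g_{q/k}/k$. Up to a constant, the polynomial on the right of (15) is

$$\sum_{k\le2Q}\frac{\mu(k)}k\sum_r\frac{\mu^2(r)}{J(r)}\sum_{Q<q\le2Q,\ [k,r]\mid q}\frac{a_q}q\,e^{iq\lambda/k}.$$

By (4) and partial summation, it is $O(\mathcal E(2Q)\log Q/Q)$. Summing over $Q$ proves the bound for $\|R\|_*$.

Next,

$$k_b=\frac1{\zeta(2)}\sum_{q\le N}\omega_b(q)\sum_{k\mid q}\frac{\mu(k)}k\,g_{q/k}.$$

By (5), this is a combination of integer dilates of the sums $\sum_{j\le M}g_j$, with $M\le N$, whose coefficients have total modulus $O(\ell^2)$. Split the series (2) at $K=N^2$ and use $\|\sum_{j\le M}\cos j\lambda\|_1\ll\ell$. This shows that each such sum has $L^1$ norm $O(\ell^2)$. $\square$

**Proof of Theorem 3:** The limit is first constructed as a fixed point. Expanding the exponential gives

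$$\|e^{|W|}-1\|_r\le2er\|W\|_*\qquad\text{if } r\ge2\text{ and }2er\|W\|_*\le1. \tag{16}$$

Take $p=\ell$ and define $p_1$ by $1/p+1/p_1=1/2$. Since $\|g_s\|_*=\|g_1\|_*<\infty$, Proposition 1(d) gives $\|v\|_*\ll N^{1/2}\ell\,\|v\|$ on $V_N$. The inequality $\|W\|_{p_1}\le\|W\|_2^{1-4/p}\|W\|_4^{4/p}$ then yields

$$\|v\|_{p_1}\ll\|v\|\quad(v\in V_N),\qquad\|R\|_{p_1}\ll N^{-1/2}. \tag{17}$$

Put $\Phi(z)=e^z-1-z$, so that $|\Phi(z)-\Phi(z')|\le(e^{|z|+|z'|}-1)|z-z'|$. Consider the map

$$\Gamma(\delta)=P_N\Phi(R-\delta)\qquad\text{on the ball }\{\delta\in V_N:\ \|\delta\|\le\eta_NN^{-1/2}\ell^2\}.$$

On this ball, $\|R-\delta\|_*\ll\eta_N\ell^3$. Hölder's inequality, (16) and (17) give

$$\|\Gamma(0)\|\ll\eta_NN^{-1/2}\ell,\qquad\|\Gamma(\delta)-\Gamma(\delta')\|\ll\eta_N\ell^4\|\delta-\delta'\|.$$

For large $N$, $\Gamma$ is therefore a contraction of the ball into itself. Its fixed point $\delta$ is real when $u$ is real. As $P_NR=0$, it satisfies

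$$P_N(e^{R-\delta}-1)=0. \tag{18}$$

Put $v_N^*=\sum d_sg_s+P_Nu+\delta$, so that $fe^{-v_N^*}=e^{R-\delta}$. Let $\mathcal K(v)=\langle1,v+fe^{-v}\rangle$. For real nonzero $w\in V_N$, (18) gives

$$\mathcal K(v_N^*+w)-\mathcal K(v_N^*)=\langle e^{R-\delta},\Phi(-w)\rangle>0 .$$

Thus $v^*_N$ is the unique minimizer of $\mathcal K$.

Now fix $N$ and take $v$ near $v_N^*$. By (16), $W=fe^{-v}$ is square-integrable. It is continuous apart from finitely many power singularities at points $2\pi a/s$, and the retained frequencies are at distance $\gg1/n$ from these points. So the Riemann sums of $v$, $W$ and $W^2$ over $\mathcal J_N$ converge to the corresponding integrals.

By (14) and Cauchy–Schwarz, $|\xi_j|^2$ may be replaced by $|\xi_j^0|^2$ in $n^{-1}\sum W(\lambda_j)|\xi_j|^2$, with error $o_p(1)$. The resulting sum has variance $O(1/n)$. Hence $\mathcal K_n(v)\to\mathcal K(v)$ in probability.

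Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets (Pollard, 1991). Since $\mathcal K_n$ is convex on all of $V_N$, it follows that $\hat v\to v_N^*$ in probability.

*Parts (a) and (b).* By construction,

$$\beta_N^*(b)-\beta_N(b)=L_b(\delta)=\langle k_b,\Phi(R-\delta)\rangle .$$

For the exponent $p'$ conjugate to $p$, Lemma 3 gives $\|k_b\|_{p'}\le\|k_b\|_1^{1-2/p}\|k_b\|_2^{2/p}\ll\ell^4$. Therefore

$$|L_b(\delta)|\le\|k_b\|_{p'}\,\|R-\delta\|_{2p}\,\|e^{|R-\delta|}-1\|_{2p}\ll\eta_N^2\ell^{12}.$$

If $\mathcal E(x)\ll x^\vartheta$ with $\vartheta<1$, then $\eta_N\ll N^{\vartheta-1}\ell^2$. Both parts now follow from Theorem 1(a) and the bound of Baker and Harman.

*Part (c).* Let $c_m=\alpha^m/m$ with complex $|\alpha|<1/2$. The fixed-point estimates and the proof of Theorem 1(a) hold uniformly in $\alpha$. The map $\alpha\mapsto R$ is analytic in the norm $\|\cdot\|_*$. Hence the iterates $\Gamma^i(0)$ are analytic in $\alpha$, and so is their uniform limit $\delta$.

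For large $N$, the function $\Psi_N(\alpha)=\beta_N(1)+L_1(\delta)$ is thus analytic and bounded by one in this disc. It equals $\beta_N^*(1)$ for real $\alpha$. As $\alpha\to0$, one has $\|\delta\|\le2\|\Gamma(0)\|=O(|\alpha|^2)$ and $A_s=\alpha\mathbf 1\{s=1\}+O(|\alpha|^2)$. So $\zeta(2)\Psi_N'(0)$ is the sum in (9).

By Cauchy's estimates, the Taylor polynomial of $\Psi_N$ of degree $K$ is within $2^{-K}$ of $\Psi_N$ on $[0,1/4]$. Markov's inequality for polynomials then gives

$$|\Psi_N'(0)|\le8K^2\Big(\sup_{0\le\alpha\le1/4}|\Psi_N(\alpha)|+2^{-K}\Big).$$

Take $K=\lceil\log_2N\rceil$ and apply (9). $\square$

**Proof of Theorem 4:** Put $M=\lceil\log n/\log(1/\rho)\rceil$, and let $n$ be large. The set $\mathcal M_n$ will consist of $1$ and of integers larger than $M$. It is chosen so that the coordinate $x_1$ of $\mathbf x=G_{\mathcal M_n}^{-1}\mathbf 1$ nearly vanishes.

*A supply of nearly orthogonal periods.* Let $Y\ge\max S_0$ be a large integer and put $K=\exp(Y^{1/4})$. Let $E_0$ consist of the integers $pm\in(M,KM]$ such that $p$ is a prime in $(Y,K]$ and $m$ has no prime factor up to $K$. These divisibility conditions are periodic, so as $M\to\infty$,

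$$\sum_{t\in E_0}\frac1t\ \to\ \log K\prod_{p\le K}\Big(1-\frac1p\Big)\sum_{Y<p\le K}\frac1p .$$

By Mertens' estimates, this limit tends to infinity with $Y$. Fix $Y$ so that the limit exceeds $4$ and $(1+\log K)^2/Y\le1/5$.

No element of $E_0$ divides another, because the quotient would supply a second prime factor up to $K$, counted with multiplicity. Put $\phi(t)=\sum_{b\mid t,\ b>1}1/b$. For $t\in E_0$, all these divisors exceed $Y$. Since $\sum_{x<m\le Kx}1/m\le1+\log K$ for every $x>0$,

$$\sum_{t\in E_0}\frac{\phi(t)}t\le(1+\log K)\sum_{b>Y}b^{-2}\le\frac{1+\log K}Y .$$

Hence the set $E_1=\{t\in E_0:\ \phi(t)\le(1+\log K)/Y\}$ satisfies $\sum_{t\in E_1}1/t>3$.

Given $t\in E_1$, every other element of $E_1$ has the form $t'=ta/b$, with $(a,b)=1$, $b\mid t$ and $b>1$. Then $(t,t')^2/(tt')=1/(ab)$. Summing first over $a$ gives

$$\sum_{t'\in E_1,\ t'\ne t}\frac{(t,t')^2}{tt'}\le\phi(t)(1+\log K)\le\frac15 . \tag{19}$$

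*Coarse adjustment.* For a finite set $E$ of integers larger than one, put

$$\boldsymbol\iota_E=(1/t)_{t\in E},\qquad H_E=\Big(\frac{(t,t')^2-1}{tt'}\Big)_{t,t'\in E}.$$

Eliminating $x_1$ from $G_{\{1\}\cup E}\,\mathbf x=\mathbf 1$ gives

$$H_E\mathbf x_E=\mathbf 1-\boldsymbol\iota_E,\qquad x_1=1-\boldsymbol\iota_E'\mathbf x_E . \tag{20}$$

If $E\subseteq E_1$, then (19) shows that $H_E$ is within $1/4$ of the identity in the maximum row sum norm. Its inverse is within $1/3$ of the identity, so $1/2\le x_t\le4/3$ for $t\in E$. Thus $x_1=1$ for $E=\emptyset$, and $x_1<0$ for $E=E_1$.

When one element $t\in E_1$ is adjoined to $E$, block inversion shows that $x_1$ changes by

$$-\big(1/t-\mathbf h'H_E^{-1}\boldsymbol\iota_E\big)x_t ,$$

where $\mathbf h$ is the new off-diagonal column. The modulus of this change is at most $(4/3)^2/M<2/M$. Adjoining the elements one at a time therefore produces a set $E$ with $1/M<x_1\le3/M$.

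*Fine adjustment.* A new prime $p>KM$ is coprime to all the integers already chosen. By (20), adjoining it gives $x_p=p/(p+1)$, lowers $x_1$ by exactly $1/(p+1)$, and leaves the other coordinates unchanged.

While $x_1\ge n^{-2/5}$, adjoin a new prime with $6K/x_1\le p+1\le12K/x_1$. Such a prime exceeds $KM$. Each step multiplies $x_1$ by a factor between $1-1/(6K)$ and $1-1/(12K)$. So only $O(1)$ primes of the required interval have been used before, and a new one exists.

After $O(\log n)$ steps, $x_1\asymp n^{-2/5}$. By (F4), a last new prime can be chosen in $[x_1^{-1},\,x_1^{-1}+x_1^{-3/5}]$. This leaves $|x_1|\ll n^{-14/25}$.

Let $\mathcal M_n$ consist of $1$ and all the integers chosen. It has $O(\log n)$ elements, and the largest is $O(n^{2/5})$. It also has $\gg M$ elements, because $\sum_{t>1}x_t/t=1-x_1$ and each term is at most $4/(3M)$. Hence $\varsigma_n=\sum_tx_t\asymp|\mathcal M_n|\asymp\log n$.

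*Conclusion.* All prime factors of elements of $\mathcal M_n$ exceed $\max S_0$. So the products $st$ are distinct, and their set $S$ has $G_S=G_{S_0}\otimes G_{\mathcal M_n}$. Since $\max S\ll n^{2/5}$, Theorem 2 applies.

Take $\mathbf e=\mathbf e_0\otimes\mathbf 1$, with a fixed nonzero $\mathbf e_0\in\mathbb R^{S_0}$. Then $\mathbf e'(\hat{\mathbf d}-\mathbf d)=\mathbf e_0'(\tilde d_s-d_s)_{s\in S_0}$ and $\mathbf e'G_S^{-1}\mathbf e=\varsigma_n\,\mathbf e_0'G_{S_0}^{-1}\mathbf e_0$. By Proposition 1(a),

$$\mathbf e'\mathbf y_S=\frac1{\zeta(2)}\sum_{s\in S_0}(G_{S_0}^{-1}\mathbf e_0)_s\sum_{t\in\mathcal M_n}x_t\frac{A_{st}}{st}\ll|x_1|+\rho^M=o(n^{-1/2}).$$

The Cramér–Wold device completes the proof. $\square$
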